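\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{Self-Sustained Losses in an Underloaded Packet Network}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A single node loaded below its critical point loses a fraction of
packets that is exponentially small in its buffer capacity $L$. We
prove that this can fail for a network of such nodes. We construct a
fixed finite Kelly network (Poisson sources, fixed routes, first-come
first-served exponential servers), with load below one at every node,
whose stationary loss rate stays bounded away from zero as
$L\to\infty$. With infinite buffers the same network is stable and its
queue lengths are independent. With finite buffers it holds of order
$L$ packets, although discarded packets are never resent or rerouted.
The example uses unequal service rates, loads close to one, and routes
with loops, including consecutive passes through a node.
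\end{abstract}

\maketitle

Large networks can fail in ways that are not apparent from their
components. The best studied failures are structural: nodes or links
are removed until the network falls apart \cite{Albert,Cohen}. A
communication network can also fail with all its links intact, when
traffic exceeds capacity and congestion spreads from node to node
\cite{Moreno}.

The elementary event in such a failure is the overflow of a memory
buffer. Yurkevich, Lerner, Stepanenko and Constantinou \cite{YLSC}
described it by a random walk of the queue length between $0$ and the
capacity $L$. If the load $\rho$ is the ratio of the arrival rate to the
service rate, the fraction of packets lost is
\begin{align}\label{single}
 \frac{(1-\rho)\rho^L}{1-\rho^{L+1}}\,.
\end{align}
Losses that survive the limit $L\to\infty$ thus set in at $\rho=1$.
These authors found strong fluctuations at this point, suggested that
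the failure of one node could contribute to cascades, and proposed the
node as a building block for a theory of network congestion (see also
Ref.~\cite{SYCL}). The first question for such a theory is whether the
network inherits the critical point of its nodes. If every node is
underloaded, do large buffers eliminate losses?

There are good reasons to expect that they do. Nodes of this kind joined
by fixed routes form a Kelly network, the standard model of packet
switching. With infinite buffers it is stable whenever all loads are
below one, and its stationary queues are distributed as if the nodes
were isolated \cite{Kelly,Bramson08}. Making the buffers finite only
removes packets, and does so only in states that were exponentially
rare. If fixed routes are replaced by random routing with a single class
of packets, a monotone coupling turns this reasoning into a proof.

In this Letter we show that for fixed routes the answer is negative. We
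construct an underloaded Kelly network which loses a finite fraction of
its traffic however large the buffers are. Its routes have loops, its
service rates are unequal, and some of its loads are close to one. The
proof exhibits a wave of overflows that travels round the network. The
fluctuation which starts the wave is exponentially rare in $L$, but the
lifetime of the wave grows with a larger exponent.

Underloaded networks are known to be unstable in some cases with
priorities \cite{LuKumar,RS}, with class-dependent service times
\cite{Bramson94,Seidman}, or with adversarial sources \cite{Andrews}. We
borrow from these examples the idea of a batch that gathers new packets
as it circulates, and from Ref.~\cite{Bramson94} the use of consecutive
passes through a node. Those networks are unstable with infinite
buffers, which is impossible here. Long excursions after a rare
fluctuation occur in a stable network under a specially designed
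scheduling policy \cite{GM}, and some loss networks have several stable
states when the number of nodes tends to infinity \cite{GHK,AFRT}. It is
also known that truncations of a general Markov chain need not
approximate its stationary law \cite{Wolf}. We know of no earlier
example in which discarding packets at full buffers has this effect on a
fixed product-form network.

We consider finitely many nodes and routes. A route is a finite sequence
of nodes, with repetitions allowed, fed by a Poisson source. Node $j$
has a Poisson service clock of rate $\mu_j$. All source and service
clocks are independent. At a tick of a service clock, the packet at the
head of that queue, if any, is removed and joins the tail of the next
queue on its route, or leaves if its route is complete. A packet that
finds $L$ packets in a queue is discarded. In particular, a packet whose
next node is the one it has just left has freed a place and is not
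discarded. The load of node $j$ is
\begin{align}\label{load}
 \rho_j=\mu_j^{-1}\sum_r\lambda_r\,n_{rj}\,,
\end{align}
where $\lambda_r$ is the source rate of route $r$ and $n_{rj}$ is the
number of times it contains $j$. One node with a one-step route,
observed at the ticks of its two clocks, is the walk of
Ref.~\cite{YLSC}.

The class of a packet is its route together with its position on that
route. For $L=\infty$ and all $\rho_j<1$, the stationary law $\pi$ is as
follows \cite{Kelly,Bramson08}. The queue lengths are independent, with
distributions $(1-\rho_j)\rho_j^\ell$. Given the lengths, the classes of
the packets are independent, with probabilities at each node
proportional to the source rates. For finite $L$ the empty state
$\varnothing$ can be reached from every state, so there is a unique
stationary law $\mathcal P_{\rm st}$. Let $\mathcal L$ be the number of
packets discarded per unit time and $\ell_{\rm tot}$ the number in the
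network.

\smallskip
\noindent\textbf{Theorem.} \textit{There is a network of this type, with
$\rho_j<1$ at every node and with nodes, routes and rates independent of
$L$, and a constant $c>0$, such that for all sufficiently large $L$}
\begin{align}\label{main}
 \langle\mathcal L\rangle_{\rm st}\ge c\,,\qquad
 \mathcal P_{\rm st}(\ell_{\rm tot}\le cL)\le e^{-cL}\,.
\end{align}

The mechanism is the following. A batch of packets sits in one of a ring
of nodes, called dams, where it is held back by cross traffic. On its
way there it has sent some packets to a slow node, a feeder, which
gradually passes them to another node, a gate. After a delay the gate
overflows and discards part of the cross traffic. This releases the
batch into the next dam and supplies the next feeder. Newly generated
packets catch up with the batch and replace those it spends. A separate
starter allows the first batch to form at a small cost in probability.

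To specify the network, put
\begin{align*}
 \gamma=10^{-4},\qquad g=\gamma^{-3},\qquad a=10\gamma^{-4}.
\end{align*}
Choose the integers
\begin{align}\label{order}
 m,\quad n,\quad D,\quad 1/\kappa,\quad 1/\theta,\quad 1/\eta
\end{align}
in this order, each sufficiently large given the preceding ones, with
$m$ even. The limit $L\to\infty$ is taken last. A constant in $O(\cdot)$
may depend on the parameters that precede its argument in this list. Set
\begin{align*}
 y=\frac{24\gamma}{n},\quad \beta=8ym^4,\quad K=\theta^{-7},
 \quad P=Km^4.
\end{align*}
There are $n$ \textit{lanes}, each a ring of $m$ dams. There are also
$m$ feeders and $m$ gates, shared by the lanes. Dams, feeders and gates
are indexed modulo $m$. The starter consists of one \textit{plug} and,
for each lane, $2m$ banks of $\lceil y/\theta^3\rceil$
\textit{reservoirs}. A \textit{light} packet makes one pass at each node
it visits. A \textit{heavy} packet makes the following number of
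consecutive passes per visit:
\begin{center}
\begin{tabular}{lcc}
\hline
node & service rate & passes\\
\hline
dam & $K(m-a+\beta)$ & $P$\\
feeder & $\gamma$ & $1$\\
gate & $K/(1-\gamma)$ & $gK$\\
reservoir\ \ & $K(1+\theta^3)(1+\eta)$ & $DK$\\
plug & $K(1+\theta)$ & $K$\\
\hline
\end{tabular}
\end{center}

There are $m$ light routes, called \textit{flows}, each of rate $K$.
Flow $j$ starts at gate $j$. It then visits, in any fixed order, all
dams of all lanes except those with indices $j+1,\dots,j+a$. Each of
these visits is preceded by an additional node, a \textit{regulator},
used for no other visit. The $i$th regulator of a flow has rate
$K[1+i\beta/(2m^2n)]$, which is at most $K[1+\beta/(2m)]$. After its
last dam, flow $0$ visits the plug and then all the reservoirs.

The other routes are heavy. Each lane has two \textit{ring routes} of
rate $y/m$ for each $b$ modulo $m$. \textit{Carriers} visit dams
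$b,\dots,b+2m-1$. \textit{Triggers} visit dams $b,\dots,b+m-1$, then
feeder $b$ and gate $b$. Each reservoir is the first node of one route
of rate $\theta^3/D$. For $m$ of the banks of a lane, these routes
continue through dams $1,\dots,2m$ (starter carriers). The other banks
are numbered $d=0,\dots,m-1$. Their routes continue through dams
$0,\dots,d$, feeder $d+1$ and gate $d+1$ (starter triggers), except that
for $d=0$ the dam is omitted. Finally, a route of rate $\theta/2$ visits
only the plug.

All loads are below one. The reservoir routes have total rate at most
$m/D$. A dam lies on $m-a$ flows, so the demand on it is at most
$(m-a)K+4yP=K(m-a+\beta/2)$. The demand on a feeder is at most
$25\gamma/m$, and on a gate at most $K(1+25\gamma g/m)$. The demands on
a regulator, the plug and a reservoir are $K$, $K(1+\theta/2)$ and
$K(1+\theta^3)$. Only the loads of the reservoirs depend on $\eta$. The
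number of nodes is $N=O(\theta^{-3})$, so that $N/K=O(\theta^4)$.

From now on time, and numbers of packets, ticks and services, are
measured in units of $L$. Rates and numbers of passes per packet are
unchanged, and a full buffer holds $1$. Put $T=e^{\kappa^2L/2}$. Call a
clock of rate $\nu$ \textit{regular} if, in every subinterval of $[0,T]$
of length $\Delta$,
\begin{align}\label{reg}
 |\text{number of ticks}-\nu\Delta|\le\kappa(\nu\Delta+1)\,.
\end{align}
For an unscaled Poisson count $X_t$, the exponentials of
$\kappa[X_t-(1+\kappa)\nu t]$ and $\kappa[(1-\kappa)\nu t-X_t]$ are
supermartingales. The maximal inequality, applied from each point of a
grid of mesh $1/\nu$, shows that (\ref{reg}) fails with probability
$O(LTe^{-\kappa^2L})$, which tends to zero.

We need two auxiliary clocks for each gate. Let $\tau_j(t)$ be the time
up to $t$ during which feeder $j$ is nonempty and gate $j$ is not full.
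Count the ticks of feeder $j$, and those of the source of flow $j$, that
occur in this condition. As functions of $\tau_j$, these counts are
Poisson processes of rates $\gamma$ and $K$. Let $\mathcal R$ be the
event that all source, service and auxiliary clocks are regular, that
the superposition of the reservoir sources is regular, and that on
subintervals of $[0,1]$ all these counts are within $\theta^4$ of their
means. Its probability tends to one, uniformly in the initial state.

Call a state \textit{primed} if each reservoir holds between
$\theta^3/3$ and $2\theta^3/3$ heavy packets, the plug holds at least
$4\theta$ heavy packets that have made no pass, and every other node
holds at most $\theta^4$ packets. Each bank then holds between $y/3$ and
$y$ heavy packets. The theorem will follow from two statements.

(A) \textit{From a primed state, on the event $\mathcal R$, the network
is never empty during $[0,T-3]$.}

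(B) \textit{From the empty state, a primed state is reached within a
time $t_0$, independent of $L$, with probability at least
$e^{-\kappa^2L/4}$.}

We begin the proof of (A) with deterministic estimates for one node,
valid on $\mathcal R$. Between two successive services of a packet at a
node, every packet present at the first of them is served once. At a
dam, therefore, a heavy packet has always made at least as many passes
on its visit as any heavy packet admitted after it. In particular, heavy
packets leave a dam in order of admission.

Divide the busy time of a node into \textit{rounds}. A round starts with
some number $q$ of packets and ends when each has been served once.
Suppose that there are never more than $h$ heavy packets, and that at
most $(1-\alpha)x+\sigma$ light packets arrive in any busy interval with
$x$ services. After $x$ services of a round, the queue consists of $q-x$
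packets not yet served, the newly admitted light packets, and at most
$h$ others. Its length obeys
\begin{align}\label{round}
 \ell\le q-\alpha x+h+\sigma-(\text{light losses in the round}).
\end{align}
The next round starts with at most $(1-\alpha)q+h+\sigma$ packets. Thus,
if initially $\ell\le(h+\sigma)/\alpha$, then at all later times
\begin{align}\label{qbound}
 \ell\le(h+\sigma)(1+1/\alpha)\,.
\end{align}
Suppose instead that there are always at least $h$ heavy packets. A
complete round has at most $1$ services in our units, of which at least
$h$ are heavy. Among any $x$ consecutive services, therefore,
\begin{align}\label{light}
 \text{light services}\le(1-h)x+1\,.
\end{align}

For a dam, Eq.~(\ref{reg}) applied to its own clock and to its
regulators allows $\alpha=\beta/(4m)$ and $\sigma=2m\kappa$. With
$h=m^2y$, Eq.~(\ref{qbound}) gives $\ell\le1/(2m)+m^2y+O(\kappa)$. Hence
\begin{align}\label{dam}
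 \text{every dam holds at most }1/2
\end{align}
as long as no lane has contained more than $m^2y$ heavy packets. Nothing
is then discarded at a dam.

For a gate we may take $\alpha=\gamma-3\kappa$ and $\sigma=2\kappa$.
Call a gate \textit{open} while $\ell\le1-\gamma$. By
Eq.~(\ref{qbound}), a gate that holds at most $\theta^4$ packets stays
open until its heavy content first reaches $\gamma-3\gamma^2$. If the
heavy content is at most $2\gamma$, Eq.~(\ref{round}) shows that a round
with light losses has $q\ge1-3\gamma$ and loses at most $3\gamma$ light
packets. Such a round takes time at least $1/(2K)$ to complete. In time
$\Delta$ we then have
\begin{align}\label{gateloss}
 \text{light losses at the gate}\le3\gamma(2K\Delta+1)\,.
\end{align}

Open gates slow down the heavy packets in a dam. Consider an interval on
which (\ref{dam}) holds and the gates of all flows through a given dam
are open. In any subinterval, the input to a regulator of such a flow is
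at most $1-\gamma$ plus the ticks of the preceding regulator, or of the
source if there is none. The rates increase along the flow, so this
input exceeds the regulator's own ticks by at most $1-\gamma+2\kappa<1$.
The regulator thus loses nothing in a busy period that starts in the
interval, and at most $1$ in one already in progress. At most $N$
packets of the flow are lost and at most $N$ are in transit. In time
$\Delta$ the dam therefore serves at least
$(1-\kappa)K\Delta-\kappa-2N$ packets of each of its $m-a$ flows.
Subtracting these from its ticks, and using $2\beta K=16yP$, gives
\begin{align}\label{on}
 \text{heavy services}\le16yP\Delta+3mN\,.
\end{align}

A loaded gate has the opposite effect. Suppose that gate $j$ holds at
least $\gamma+\gamma^2$ heavy packets throughout an interval. By
Eq.~(\ref{light}), at most $(1-\gamma^2/2)K\Delta+N+2$ packets of flow
$j$ reach any later node in a subinterval of length $\Delta$. Any other
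flow contributes at most $(1+\kappa)K\Delta+N+1$. A dam or reservoir on
flow $j$ can thus be busy throughout the subinterval only if
\begin{align}\label{off}
 \gamma^2K\Delta/4\le(\text{heavy services})+3mN\,.
\end{align}
If at most $m^2y$ heavy packets use a dam, each on at most two visits,
this gives $\Delta\le8m^6y/\gamma^2+O(\theta^4)$. If at most $2\kappa$
heavy packets use a reservoir, it gives
$\Delta\le8\kappa D/\gamma^2+O(\theta^4)$. Both bounds are below
$\gamma/(2m)$. We say that the node is \textit{flushed}: it is empty at
some moment of every subinterval of length $\gamma/(2m)$. A packet
crosses $m$ flushed dams in time at most $\gamma/2$.

We can now describe the wave. Put $u_0=0$ and $v_0=\theta$. For $s\ge1$,
let $u_s$ and $v_s-\gamma$ be the first times after $u_{s-1}$ at which
the heavy content of gate $s$ reaches $\gamma-3\gamma^2$ and
$\gamma+2\gamma^2$, respectively. Call $[u_s,v_s]$ \textit{window} $s$
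and $(v_{s-1},v_s]$ \textit{stage} $s$. Stage $0$ is $[0,\theta]$. We
define disjoint groups $Z_0,Z_1,\dots$ of carriers in each lane, each of
size at least $y/5$, and prove the following for $s=0$ and for every
$s\ge1$ with $u_{s-1}+3\le T$.

(i) We have $v_s-u_s\le12\gamma$. If $s\ge1$, then
\begin{align*}
 u_{s-1}+0.9\le u_s<v_s\le u_{s-1}+3\,,
\end{align*}
and all dams and reservoirs on flow $s$ are flushed during
$[v_s-\gamma,v_s]$.

(ii) During window $s$, the groups $Z_s,\dots,Z_{s+m}$ enter dam $s+1$,
one group after another. The routes in $Z_k$ continue at least as far as
dam $k+1$.

(iii) During window $s$, at least $5\gamma$ packets arrive at feeder
$s+1$.

Here the dams along a route are numbered by consecutive integers,
without reduction modulo $m$. For packets initially in reservoirs we use
the numbers in the definition of their routes. For a packet generated on
a ring route in stage $r\ge1$, the first dam gets the number $b$ with
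$r-m<b\le r$.

Consider first $s=0$. The plug performs fewer than $2K\theta$ services
in window $0$. None of its fresh heavy packets can leave before
$4\theta(K-1)$ services, so all of them stay. By Eq.~(\ref{light}), the
plug emits at most $(1-3\theta)K\theta+2$ light packets. A reservoir
that was busy throughout the window would perform at least $K\theta-1$
services, at most $\theta^3DK$ of them heavy. This would require
\begin{align*}
 3\theta^2K\le\theta^3DK+N+4\,,
\end{align*}
which is false. Every reservoir is therefore empty at some moment of
window $0$. A lane contains fewer than $m^2y$ heavy packets during this
window, so (\ref{dam}) applies. At least $my/3$ of the initial starter
carriers enter dam $1$ of each lane. We divide them, in order of entry,
into $Z_0,\dots,Z_m$. Feeder $1$ receives at least $ny/3=8\gamma$
packets. This proves (i)--(iii) for $s=0$.

For the induction we distinguish two kinds of triggers. A ring trigger
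generated in stage $r\ge1$ has a last dam $d$ with $r\le d<r+m$. We call
it \textit{punctual} if $d>r+a$. Starter triggers that are in reservoirs
at time $0$ are also punctual, except for those that pass through dam
$0$ by time $\theta$. There are $O(\theta)$ exceptions, since dam $0$
performs at most $2mK\theta$ services by then. All other triggers are
\textit{strays}. Assume now that (i)--(iii) hold up to $s$ and that
$u_s+3\le T$.

We first count packets. Every dam lies on at least one of any $a+1$
consecutive flows, and the reservoirs are emptied every $m$ stages. By
(i), a heavy packet has left its reservoir and its lane within $3ma$
stages. Let $I=[u_{s-m},u_s+3]$, with $u_k=0$ for $k<0$. A heavy packet
that is in a reservoir or lane during $I$ was either present at time $0$
or generated in the last $4ma$ stages, where $(v_s,u_s+3]$ counts as one
stage. Each stage lasts at most $3$. The number of heavy packets using a
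lane during $I$ is thus at most
\begin{align}\label{mass}
 24may+2my+O(1/D)+O(\kappa)\le m^2y\,.
\end{align}
So (\ref{dam}) holds up to $u_s+3$. The ring triggers bound for a given
gate have total rate $24\gamma/m$, and are strays in only $a+1$ out of
every $m$ stages. The number of strays reaching a given feeder during
$I$, together with those initially at that feeder or its gate, is
therefore
\begin{align}\label{stray}
 O(1/m)+O(1/D)+O(\kappa)+O(\theta)\le\gamma^3\,.
\end{align}

Next we locate the punctual triggers. One generated in stage $r\le s+1$
enters dam $r$ after $v_{r-1}$, and hence behind $Z_r,\dots,Z_{r+m-1}$.
Since dams preserve order, it leaves each dam $k$ with $r\le k\le d$
after $Z_k$ does. On the other hand, its first dam satisfies
$b\ge r+a+2-m$, so dams $b,\dots,r+1$ all lie on flow $r+1$. By (i), it
has left dam $k$ by time $v_k$ for $r<k\le\min(d,s)$. A punctual starter
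trigger with $d\ge1$ enters dam $1$ after $v_0$. Flow $1$ visits dams
$0$ and $1$, so for this trigger both conclusions hold starting from
$k=1$. Thus a punctual trigger with $d\le s$ reaches feeder $d+1$ during
window $d$. Let $t^*$ be the first time at which a packet of $Z_{s+1}$,
in any lane, leaves dam $s+1$, and put
\begin{align*}
 \bar t=\min(t^*,u_{s+1},u_s+3)\,.
\end{align*}
No punctual trigger with $d>s$ reaches its feeder by $\bar t$.

It follows that the gates recover in time. The flows through dam $s+1$
have indices $j=s+1-m,\dots,s-a$. Take such a $j$ with $j\ge1$. After
$v_{j-1}$, feeder $j$ receives only strays, until $u_s$ if $j=s+1-m$ and
until $\bar t$ otherwise. By Eq.~(\ref{stray}) it empties within time
$2/\gamma$. The gate can then remain busy for a time $\Delta$ only if
\begin{align*}
 \frac{1-\kappa}{1-\gamma}K\Delta-\kappa
 \le(1+\kappa)K\Delta+\kappa+(1+\gamma^3)gK\,,
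\end{align*}
so it empties within a further $2g/\gamma$. This happens before
$v_{j-1}+0.3a\le u_{j+a}\le u_s$. From then on its heavy content is at
most $\gamma^3$ until the next punctual triggers arrive. For $j\le0$ the
same is true from time $0$, when the gate holds at most $\theta^4$.
Consequently all these gates are open on $[u_s,\bar t\,]$, and
Eq.~(\ref{on}) applies there to dam $s+1$ in each lane. Also, gate $s+1$
holds at most $\gamma^3$ heavy packets at time $u_s$.

We now prove (i) for $s+1$. Let $H$ be the heavy content of gate $s+1$.
It grows by at most $(1+\kappa)\gamma\Delta+\kappa$ in time $\Delta$, so
$u_{s+1}\ge u_s+0.9$. During $[u_s,u_s+3]$ the gate performs at most
$4K$ services, so at most $\gamma^3+4/g=5\gamma^3$ heavy packets leave
it. The feeder serves less than $4\gamma$ in this period. By (iii), it
has either admitted $5\gamma$ packets in window $s$ or been full, so it
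is nonempty throughout $[v_s,u_s+3]$.

Take a subinterval of $[v_s,u_s+3]$, of length $\Delta$, on which
$H\le2\gamma$. By Eq.~(\ref{gateloss}), the gate admits at least
$(1-\kappa-6\gamma)K\Delta-1$ light packets. Regularity of the auxiliary
clock of rate $K$ implies that $\tau_{s+1}$ grows by at least
$(1-7\gamma)\Delta-2/K$. Regularity of the other auxiliary clock then
implies that at least $\gamma\Delta/2-\gamma^3$ heavy packets are
admitted. Hence
\begin{align}\label{growth}
 \text{increase of }H\ge\gamma\Delta/2-6\gamma^3\,.
\end{align}
Thus $H$ reaches $\gamma+2\gamma^2$ by time $v_s+2+5\gamma$, and within
$11\gamma$ of $u_{s+1}$. This gives the inequalities in (i). Moreover,
$H\ge\gamma+\gamma^2$ on $[v_{s+1}-\gamma,v_{s+1}]$, so the dams on flow
$s+1$ are flushed by Eqs.~(\ref{off}) and (\ref{mass}). If $m$ divides
$s+1$, each reservoir was empty at some moment of window $s+1-m$. It has
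received at most $2\kappa$ heavy packets since then, so it is flushed
too.

To prove (ii), we must show that the batch does not leave early. Suppose
that $t^*<u_{s+1}$, so that $\bar t=t^*$, and consider the lane in which
this departure occurs. By Eq.~(\ref{on}), dam $s+1$ performs at most
$200\gamma yP$ heavy services during $[u_s,\min(v_s,t^*)]$. Every packet
of $Z_s$ has made at least as many passes there as any packet of a later
group. Each packet of a later group has therefore made at most
\begin{align*}
 \frac{200\gamma yP}{y/5}=\frac{P}{10}
\end{align*}
passes. So $t^*>v_s$, and the packet leaving at $t^*$ makes at least
$0.9P$ passes after $v_s$. Between any two of them, all of
$Z_{s+1},\dots,Z_{s+m}$ are served. This takes at least $(0.9P-1)my/5$
heavy services, whereas Eq.~(\ref{on}) allows at most $49yP$. The
contradiction shows that $t^*\ge u_{s+1}$. By (i), these groups enter
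dam $s+2$ in order during window $s+1$.

Let $Z_{s+m+1}$ consist of the ring carriers generated during
$(v_s,u_{s+1}]$ whose first dam satisfies $s+1-m/2<b\le s+1$. Their
total rate is $y/2$ and the interval is longer than $0.8$, so there are
at least $y/5$ of them. They enter dam $s+1$ behind $Z_{s+m}$. Dams
$b,\dots,s+1$ lie on flow $s+1$, so they too enter dam $s+2$ by
$v_{s+1}$. Their routes reach dam $b+2m-1\ge s+m+2$. This proves (ii).

Given (i) and (ii) for $s+1$, the argument above places the arrival of
the punctual triggers with $d=s+1$ in window $s+1$. If $s+1<m$, the
starter provides at least $8\gamma-O(\theta)$ of them. Otherwise they
are generated at rate $24\gamma/m$ during $m-a-1$ consecutive stages,
each longer than $0.8$. In both cases there are at least $5\gamma$,
which proves (iii). The induction continues until $u_s>T-3$, and the
network contains carriers throughout. Statement (A) follows.

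We turn to (B), working at first with infinite buffers. Let $W$ be the
total number of passes still owed at a reservoir by the packets in it.
Under $\pi$, the mean number owed by one packet is
\begin{align*}
 \omega=\frac{1+\theta^3(DK+1)/2}{1+\theta^3}\,,\qquad
 \frac N\omega=O(\theta)\,.
\end{align*}
Call a state \textit{typical} if every node other than a reservoir holds
at most $\theta^4$, and every reservoir of length $\ell\le1$ satisfies
\begin{align}\label{typ}
 |W-\omega\ell|\le1,\quad
 \Bigl|\text{heavy content}-\frac{\theta^3\ell}{1+\theta^3}\Bigr|
 \le\theta^4.
\end{align}
The product form and Hoeffding's inequality bound the $\pi$-probability
of an atypical state by $e^{-c_1L}$ for large $L$, where $c_1>0$ does
not depend on $\eta$. Put $t_1=\omega/[2\eta K(1+\theta^3)]$. The mean
unscaled number of ticks by $t_1$ is $O(L)$, and $\pi(\varnothing)>0$
does not depend on $L$. Starting from $\varnothing$, an atypical state
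therefore occurs by $t_1$ with probability $O(Le^{-c_1L})$.

Now tilt the law of the clocks by lowering the service rate of each
reservoir to $K(1+\theta^3)(1-\eta)$ during $[0,t_1]$. Under the tilted
law, each reservoir contributes
\begin{align*}
 LK(1+\theta^3)t_1
 \Bigl[2\eta-(1-\eta)\ln\frac{1+\eta}{1-\eta}\Bigr]+o(L)
\end{align*}
to the logarithm of the likelihood ratio, in probability. The bracket is
at most $2\eta^2$. Hence, for any event $E$ determined by time $t_1$,
\begin{align}\label{tilt}
 \Pr(E)\ge e^{-2N\omega\eta L}\,[\Pr\nolimits_{\rm tilt}(E)-o(1)]\,.
\end{align}
Choose $\eta$ so that $2N\omega\eta<\min(c_1,\kappa^2/10)$. By
Eq.~(\ref{tilt}), all states up to $t_1$ are then typical with tilted
probability tending to one.

While no queue exceeds $1$, at most $N$ packets of flow $0$ are in
transit. By the law of large numbers, the passes demanded at a reservoir
minus its ticks then stay within $N+1$ of $\eta K(1+\theta^3)t$, with
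tilted probability tending to one. Since $W$ is this difference
reflected at zero,
\begin{align*}
 |W-\eta K(1+\theta^3)t|\le2N+2\,.
\end{align*}
With Eq.~(\ref{typ}) this gives $\ell\le1/2+O(\theta)$, so no queue
reaches $1$ by time $t_1$. At that time each reservoir has
$\ell=1/2+O(\theta)$ and heavy content $\theta^3[1/2+O(\theta)]$. On
this event the finite and infinite networks coincide. By
Eq.~(\ref{tilt}), its original probability is at least
$\frac12e^{-\kappa^2L/10}$.

It remains to load the plug. The total rate of all clocks is at most
$\theta^{-11}$. The next $\lceil4\theta L\rceil$ individual ticks thus
all come from the source of the plug route with probability at least
\begin{align*}
 (\theta^{12}/2)^{\lceil4\theta L\rceil}\ge e^{-\kappa^2L/10}\,.
\end{align*}
Independently of their origin, they occur within time $1$ with
probability tending to one. The resulting state is primed, which proves
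(B) with $t_0=t_1+1$.

We now combine (A) and (B). By the strong Markov property, an initially
empty network is nonempty throughout $[t_0,T-3]$ with probability at
least $\frac12e^{-\kappa^2L/4}$. In the stationary process, consider the
event that the network is empty at time $kt_0$ and nonempty throughout
$[(k+1)t_0,kt_0+T-3]$. For the integers $0\le k\le(T-3)/t_0$ these
events are disjoint. Therefore
\begin{align}\label{empty}
 \mathcal P_{\rm st}(\varnothing)\le
 \frac{2t_0\,e^{\kappa^2L/4}}{T-3}\le e^{-\kappa^2L/5}\,.
\end{align}
Let $R$ be the greatest route length, counting all passes, and let $p$
be the smallest service rate divided by the total rate of all clocks.
The chain observed at all ticks also has the stationary law
$\mathcal P_{\rm st}$. From any state with at most $\delta L$ individual
packets, a suitable sequence of $\lceil R\delta L\rceil$ service ticks
leads to $\varnothing$. So
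\begin{align}\label{few}
 \mathcal P_{\rm st}(\ell_{\rm tot}\le\delta L)\le
 p^{-\lceil R\delta L\rceil}e^{-\kappa^2L/5}\,.
\end{align}
A small $\delta>0$ gives the second bound in Eq.~(\ref{main}).

For the first bound we use Bramson's theorem on the fluid model of a
first-come first-served Kelly network \cite{Bramson96,Bramson08}. In
that model the arrivals $A_k$ and departures $B_k$ of class $k$, and the
idle times $Y_j$ of the nodes, are continuous, nondecreasing and zero at
$t=0$. For the first class of route $r$ one has $A_k(t)=\lambda_rt$. For
any other class, $A_k$ equals the departures of the preceding class. For
each class $k$ at node $j$,
\begin{equation}\label{fluid}
\begin{aligned}
 &z_k(t)=z_k(0)+A_k(t)-B_k(t)\ge0\,,\\
 &\textstyle\sum_{k\in j}B_k(t)=\mu_j[t-Y_j(t)]\,,\\
 &B_k\bigl(t+\ell_j(t)/\mu_j\bigr)=z_k(0)+A_k(t)\,,
\end{aligned}
\end{equation}
where $\ell_j=\sum_{k\in j}z_k$, and $Y_j$ grows only when $\ell_j=0$.
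The theorem states that if all $\rho_j<1$, there is a constant $t_2$
such that every solution has $z(t)=0$ for $t\ge t_2\sum_kz_k(0)$.

Suppose that $\langle\mathcal L\rangle_{\rm st}\to0$ along a sequence
$L\to\infty$. The scaled losses on every bounded interval then tend to
zero in probability. Using Eq.~(\ref{few}), we can choose sample paths
whose scaled content at time $Nt_2$ exceeds $\delta$, whose losses tend
to zero, and whose clocks converge to their means, uniformly on bounded
intervals. All increments are bounded by those of the clocks, so a
subsequence converges to a Lipschitz limit. In this limit admitted and
offered arrivals agree, which gives the routing relations and the first
two lines of Eq.~(\ref{fluid}). The packets present at node $j$ at time
$t$ are served once in time $\ell_j(t)/\mu_j+o(1)$, ahead of all later
arrivals, which gives the third line. The limit thus solves the fluid
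model. It starts with content at most $N$ and is not empty at time
$Nt_2$. This contradicts Bramson's theorem and completes the proof of
Eq.~(\ref{main}).

The constants were chosen to keep the proof short, so the network is
extremely large and $c$ is extremely small. We have not shown that the
stationary law is concentrated on the particular wave constructed here.
The construction relies on consecutive passes, which let heavy packets
keep their places while a full buffer rejects light ones. Whether losses
can persist with loop-free routes, with equal service rates, or with
uniformly small loads is left open.

In conclusion, the single-node criterion $\rho<1$ does not ensure
vanishing losses in a network with fixed routes, even when the network
with infinite buffers is exactly solvable and consists of independent
queues. In the example given here, packets discarded at one node free
capacity at others, and the traffic so released causes the next
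overflow. The limits of long time and large buffer do not commute, and
the cascade sustains itself without overload, retransmission or
rerouting.

\end{document}
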